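# Submodular Certificates and Exact Delivery Plans for Matchings in Lopsided Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a lopsided bipartite graph, $n$ advertisers face a set $I$ of impressions too large to list, and one can only count the impressions adjacent to a given set of advertisers. Charles et al. gave an object of quadratic size that both describes a matching meeting all demands and proves that one exists. We ask what each of these two jobs costs separately.

A verifier that relies only on the monotonicity and submodularity of the counts must read $\Omega(n\log n)$ of them in the worst case, even if an all-knowing prover chooses them. This is tight. As a consequence, certifying the minimum of a submodular function takes $\Omega(n\log n)$ evaluations, already for one explicit function with integer values of size $O(n^3)$.

An exact fractional matching, in contrast, can be described by $O(n)$ words of $O(\log(n|I|))$ bits, computed from the counts in polynomial time. This length is optimal in the worst case when $|I|\ge n^2$.

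**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Discrete Mathematics]

**General Terms:** Algorithms, Theory

**Keywords:** Bipartite Matching, Submodular Minimization, Certificate Complexity, Display Advertising

## 1. INTRODUCTION

A publisher that has sold guaranteed display campaigns needs two things from its traffic forecast. Its ad servers need a plan that says who receives each page view. Whoever approves the contracts needs evidence that the forecast can support them all. Plans are copied to many servers and forecast queries are expensive, so both should be short.

We use the model of Charles, Chickering, Devanur, Jain and Sanghi [5]. A bipartite graph joins a set $A$ of $n$ advertisers to a much larger set $I$ of impressions, each of which has a neighbor. Advertiser $a$ demands an integer number $B_a$ of impressions. A *complete fractional matching* divides each impression among its neighbors so that every $a$ receives at least $B_a$. The graph is available through its *union counts* $f(S)=|\Gamma(S)|$, where $\Gamma(S)$ is the set of neighbors of $S\subseteq A$. For a vector $x$, write $x(S)=\sum_{a\in S}x_a$. By Hall's theorem, a complete matching exists exactly when $f(S)\ge B(S)$ for all $S$.

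A *priority order* on $A$ gives each impression to its earliest neighbor. It is shown in [5] that, whenever the demands can be met, they can be met by a lottery over $n+1$ priority orders. The lottery is a plan of size $O(n^2)$. It is also a proof, because the $O(n^2)$ counts of the prefixes of its orders imply all of Hall's inequalities by submodularity. We separate the two roles.

For the *certification problem*, recall that a *polymatroid* is a monotone submodular function $g:2^A\to\mathbb R$ with $g(\emptyset)=0$. A family $\mathcal Q\subseteq 2^A$ is a *submodular certificate with gap $\epsilon$* if every polymatroid $g$ that agrees with $f$ on $\mathcal Q$ satisfies
$$g(S)\ge(1-\epsilon)B(S)\quad\text{for all }S\subseteq A.$$
The family may be chosen with full knowledge of the graph. It need not consist of prefixes, and each inequality may be deduced by a different argument of any length.

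**THEOREM 1.** *Let $n$ be sufficiently large, and let $d$ be an integer with $(\ln n)^2\le d\le n^{1/30}$. There is an explicit graph with $n$ advertisers, equal demands, impressions of degree at most $d$, and a complete matching, for which every submodular certificate with gap at most $d^{-5}/20$ has more than $10^{-5}\,n\ln d$ sets.*

For $d=\lfloor n^{1/30}\rfloor$ the bound is $\Omega(n\log n)$, which is best possible (Section 3.1). The theorem concerns verifiers that use only the polymatroid axioms. For general submodular minimization this is no restriction, and we obtain the following.

**COROLLARY 2.** *There is an explicit submodular function $\psi:2^A\to\mathbb Z$ with $|\psi|\le 2n^3$, whose value depends only on the cardinality of its argument, with the following property. Any deterministic or zero-error randomized algorithm that finds the minimum value, or a minimizer, of every integer submodular function bounded in absolute value by $2n^3$ makes $\Omega(n\log n)$ evaluations in every run on $\psi$.*

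For the *representation problem*, a *plan* is a bit string from which a server computes how to divide an impression, given only the impression's neighbors.

**THEOREM 3.** *Suppose that a complete matching exists and $|I|\le N$. Then some lottery over priority orders is a complete fractional matching and has a plan of $O(n\log(nN))$ bits. The plan can be found from union counts in time polynomial in $n$ and $\log N$. It divides an impression of degree $\Delta$ in $O(\Delta\log 2\Delta)$ arithmetic operations. For $n\ge2$ and $N\ge n^2$, every encoding of complete fractional matchings needs $\Omega(n\log N)$ bits on some instance.*

### Related work

Certificates made of greedy vertices go back to Edmonds [8] and Cunningham [6]. Chakrabarty, Lee, Sidford and Wong [4] drew attention to their quadratic cost. Lee [17] gives near-linear certificates for minimum cuts from cut values.

For submodular minimization, Harvey [14] proved a lower bound of $n$ evaluations, and Graur et al. [12] raised it to $2n$. Chakrabarty, Graur, Jiang and Sidford [3] proved $\Omega(n\log n)$ for deterministic algorithms. Their functions have exponential range, and their adversary charges the algorithm for locating hidden elements, which a prover could simply reveal. Corollary 2 has polynomial range and survives any help from a prover. We know of no earlier superlinear lower bound on certificates.

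Plans with a few numbers per advertiser are given by Vee et al. [20], Agrawal et al. [1], and Hathcock and Ravi [15]. They are either approximate or specified by real numbers, and they are computed from individual impressions rather than union counts. The number of bits in an exact plan does not appear to have been studied.

We borrow several ideas. Hiding a random set in a truncated rank function comes from [11, 19], and removing curvature across a random bipartition comes from [9]. Perturbing within the null space of the queries is used in [12]. Lemma 6 is a local form of an observation of Lovász [18]. Tuning additive scores by convex duality, as in Lemma 13, is standard in discrete choice [16].

## 2. CERTIFICATION PROBLEM: CONSTRUCTION

**The graph.** Make every $d$-subset of $A$ the neighborhood of $nd\binom n2$ impressions, and every pair the neighborhood of $n\binom nd$ impressions. Set $B_a=|I|/n$. Dividing each impression evenly gives a complete fractional matching, so an integral one exists too.

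In Sections 2 and 3 we measure counts for this graph in units of $nd\binom n2\binom nd$. Then $B_a=(1+1/d)/n$ and
$$f(T)=h(|T|)+\frac{u(|T|)}d,\qquad h(t)=1-\frac{\binom{n-t}d}{\binom nd},\qquad u(t)=\frac{t(2n-1-t)}{n(n-1)}.$$
The function $h$ is concave and nondecreasing, with $h(0)=0$, $h(1)=d/n$ and $h(n)=1$. So there are $c_k\ge0$ with
$$h(t)=\sum_{k=1}^n c_k\min\{t,k\},\qquad \sum_k c_k=\frac dn,\qquad \sum_k kc_k=1.\tag{1}$$

For distinct $a,b\notin T$, let
$$\partial_{ab}g(T)=g(T+a+b)-g(T+a)-g(T+b)+g(T).$$
A function is submodular exactly when all these second differences are nonpositive. Put
$$\gamma=d^{-5},\qquad \tau=n^{3/4},\qquad \ell=n/d^2 .$$
Asymptotic notation refers to $n\to\infty$, uniformly in $d$ and $\mathcal Q$. Note that $d\to\infty$, $\tau\le\ell$ and $\tau=o(\gamma n/d)$. Theorem 1 follows from the next statement.

**THEOREM 4.** *For $n$ and $d$ as in Theorem 1 and every family $\mathcal Q$ of at most $10^{-5}n\ln d$ sets, there is a polymatroid $g$ that agrees with $f$ on $\mathcal Q$ and has $g(S)<(1-\gamma/20)B(S)$ for some $S$. All second differences of $g$ are at most $-2n^{-3}$.*

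Add $\emptyset$, $A$ and all the sets $A-a$ to $\mathcal Q$, and call its members *queries*. We first describe $g$ with its parameters left open.

**Generic impostor.** The parameters are:

1. an even integer $K\in[n/\sqrt d,\,n/40]$;
2. signs $s\in\{\pm1\}^A$, which split each set $T$ into its *sides* $T^+$ and $T^-$;
3. a set $C\subseteq A$, and for each $a\in A$ a *clock* $w^a\in\mathbb R^A$ with $\|w^a\|_\infty\le2\ln n$;
4. weights $\mu\in[0,1]^A$;
5. a set $R\subseteq A^-$. The violated set will be $S=A^+\cup R$.

Fix a smooth nonincreasing function $\chi_0$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Fix a smooth convex function $\varphi_0$ that equals $0$ on $(-\infty,-3]$ and $x+2$ on $[-1,\infty)$. Let $\chi(x)=\chi_0(x/K)$ and $\varphi(x)=\ell\varphi_0(x/\ell)$. Thus $\varphi\ge0$, $0\le\varphi'\le1$, and $\varphi(x)=x+2\ell$ for $x\ge-\ell$. Define
$$Y(T)=\varphi\big(\mu(T^-)-\mu(T^+)\big)\,\chi(|T^+\cap C|),$$
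$$Z(T)=\sum_{a\in T^+}\mu_a\chi(w^a(T^+))-\sum_{a\in T^-}\mu_a\chi(w^a(T^-))-2\ell\,\chi(|T^+\cap C|).$$
For $k\le K$ we replace $\min\{|T|,k\}$ by $\Psi_k(T)$, where
$$M_k(T)=\min\{|T\cap S|-\gamma\mu(T^+),\ k/2+3\tau\}+|T\setminus S|,$$
$$F_k(T)=M_k(T)+\gamma(\mu(T^-)+2\ell),\qquad G_k(T)=k+\gamma Y(T),$$
$$\Psi_k=\min\{F_k,G_k\}+\gamma Z .$$
We replace $u(|T|)$ by
$$\tilde u(T)=u(|T|)-\frac{1-\gamma}{n(n-1)}\,\max\{0,\ |T^+|-|T^-|-2\tau\}^2 .$$
The impostor is
$$g(T)=\sum_{k\le K}c_k\Psi_k(T)+\sum_{k>K}c_k\min\{|T|,k\}+\frac{\tilde u(T)}d .$$

Here is the idea. The set $S$ has slightly more than half of the advertisers, but $M_k$ gives it only about half of the supply. We hide its extra members from the queries by counting each advertiser $a$ with weight $1-\gamma s_a\mu_a$. This leaves a small but visible error, which $Y$ and $Z$ cancel on small sets. The correction has to be switched off before $T$ grows to $S$. The switch can be seen only by queries of size about $K$, so we place it where queries are scarce.

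**DEFINITION 5.** *The parameters are* admissible *if:*

- *(a) every query $T$ satisfies $\big||T^+|-|T^-|\big|\le2\tau$, $\ |\mu(T^+)-\mu(T^-)|\le\tau$ and $\big||T\cap R|-\gamma\mu(T^-)\big|\le\tau$;*
- *(b) every query $T$ satisfies $Y(T)+Z(T)=0$;*
- *(c) $\mu(A)\ge n/12$, and $w^a(A^+)\ge2K$ whenever $\mu_a>0$.*

## 3. CERTIFICATION PROBLEM: ANALYSIS

We show first that admissible parameters prove Theorem 4, and then that they exist.

### Properties of the impostor

**LEMMA 6.** *If $F-G$ is nondecreasing, then $\partial_{ab}\min\{F,G\}(T)\le\max\{\partial_{ab}F(T),\partial_{ab}G(T)\}$.*

PROOF. If the same function attains the minimum at both $T+a$ and $T+b$, use that function as an upper bound at $T$ and $T+a+b$. Otherwise we may assume that $F$ attains the minimum at $T+a$ and $G$ at $T+b$. The second difference is then at most
$$[G(T+a+b)-G(T+b)]-[F(T+a)-F(T)].$$
The first bracket is at most $F(T+a+b)-F(T+b)$, so the whole expression is at most $\partial_{ab}F(T)$. □

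**LEMMA 7.** *All second differences of $g$ are at most $-2n^{-3}$.*

PROOF. The function $M_k$ is a truncated nonnegative additive function plus a nonnegative additive function. So $M_k$ is nondecreasing and $F_k$ is submodular. Adding an element of $A^+$ cannot increase $Y$, and adding $b\in A^-$ increases it by at most $\mu_b$. Hence $F_k-G_k$ is nondecreasing, and Lemma 6 gives
$$\partial_{ab}\Psi_k\le\gamma\max\{0,\partial_{ab}Y\}+\gamma\,\partial_{ab}Z.\tag{2}$$
We also use that $u$ has second difference $-2/(n(n-1))$, and that $x\mapsto\max\{0,x-2\tau\}^2$ has second differences in $[0,2]$.

*Opposite sides.* Let $a\in A^+$ and $b\in A^-$. Since $Z$ is a function of $T^+$ plus a function of $T^-$, we have $\partial_{ab}Z=0$. With $x=\mu(T^-)-\mu(T^+)$,
$$Y(T+b)-Y(T)=[\varphi(x+\mu_b)-\varphi(x)]\cdot\chi(|T^+\cap C|).$$
Both factors are nonnegative, and neither increases when $a$ is added to $T$. So $\partial_{ab}Y\le0$, and $\partial_{ab}\Psi_k\le0$ by (2). Also $\partial_{ab}\tilde u\le-2\gamma/n^2$. Therefore $\partial_{ab}g\le-2d^{-6}n^{-2}\le-2n^{-3}$.

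*The same side.* The formulas for $Y$ and $Z$ extend smoothly to $[0,1]^A$ if we replace membership indicators by real variables. A second difference is then an average of a mixed partial derivative. We have $\varphi''=O(1/\ell)$, $|\chi'|=O(1/K)$ and $|\chi''|=O(1/K^2)$, and $\varphi\le3n$ on the relevant range. By the product rule,
$$|\partial_{ab}Y|+|\partial_{ab}Z|=O\Big(\frac1\ell+\frac{\ln n}K+\frac{n(\ln n)^2}{K^2}\Big)=O\Big(\frac{d^2}n\Big).$$
In this case $\partial_{ab}\tilde u\le-2/n^2$. By (1) and (2),
$$\partial_{ab}g\le O(\gamma d^3/n^2)-2/(dn^2)\le-2n^{-3}.\qquad\square$$

**LEMMA 8.** *For admissible parameters, $g$ agrees with $f$ on every query and is a polymatroid.*

PROOF. Let $T$ be a query. By (a), $\tilde u(T)=u(|T|)$. Fix $k\le K$ and put
$$D=M_k(T)+\gamma\mu(T^+)=\min\{|T|,\ k/2+3\tau+|T\setminus S|+\gamma\mu(T^+)\}.$$
By (a),
$$|T\setminus S|=|T^-|-|T\cap R|\ge|T|/2-3\tau-\gamma\mu(T^+).$$
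So the second term in the minimum is at least $(k+|T|)/2$. It follows that $\min\{D,k\}=\min\{|T|,k\}$.

Let $x=\mu(T^-)-\mu(T^+)$. Since $x\ge-\tau\ge-\ell$,
$$F_k(T)=D+\gamma\varphi(x),\qquad G_k(T)=k+\gamma\varphi(x)\chi(|T^+\cap C|).$$
If $|T|\le K$, then $\chi(|T^+\cap C|)=1$. If $|T|>K$, then $D\ge k$ and so $F_k(T)\ge G_k(T)$. In both cases
$$\min\{F_k(T),G_k(T)\}=\min\{|T|,k\}+\gamma Y(T).$$
By (b), $\Psi_k(T)=\min\{|T|,k\}$. Hence $g(T)=f(T)$.

In particular, $g(\emptyset)=0$ and $g(A)\ge g(A-a)$ for all $a$. Since $g$ is submodular, it is monotone. □

**LEMMA 9.** *For admissible parameters, $g(S)<(1-\gamma/20)B(S)$.*

PROOF. Condition (a) for the query $A$, together with (c), gives
$$\big||A^+|-n/2\big|\le\tau,\qquad \gamma n/24-2\tau\le|R|\le\gamma n+\tau .$$
Thus $B(S)\ge(1+1/d)\big(\tfrac12+\tfrac\gamma{24}-o(\gamma)\big)$.

By (c), the first sum in $Z(S)$ vanishes, so $Z(S)\le0$. Therefore
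$$\Psi_k(S)\le F_k(S)\le k/2+3\tau+\gamma|R|+2\gamma\ell=k/2+o(\gamma n/d).$$
By (1), the terms with $k\le K$ contribute at most $\frac12+o(\gamma)$ to $g(S)$. The terms with $k>K$ contribute at most
$$\sum_{k>K}kc_k\le2\big(1-h(K/2)\big)\le2e^{-dK/(2n)}\le 2e^{-\sqrt d/2}=o(\gamma).$$
Both $|S|$ and $|S^+|-|S^-|$ equal $n/2+O(\gamma n)$, so $\tilde u(S)=\frac34-\frac14+O(\gamma)$. In total, $g(S)\le(1+1/d)/2+o(\gamma)$. Hence $g(S)/B(S)\le1-\gamma/12+o(\gamma)$. □

### Choice of $K$

Consider the disjoint intervals $(K,20K]$, where $K=2\lceil n/\sqrt d\rceil\cdot20^j\le n/40$ and $j=0,1,\dots$. For large $n$ there are at least $(\ln d)/7$ of them. None contains the size of a set that we added to $\mathcal Q$. So we can fix $K$ such that the *window*
$$\mathcal W=\{T\in\mathcal Q: K<|T|\le20K\}$$
has at most $10^{-4}n$ members. About the whole family we now use only $|\mathcal Q|\le n^2$.

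### Choice of the clocks

The two sums in $Z$ each see only one side of $T$. The clocks let them switch off in exact agreement on the window.

**LEMMA 10.** *There are a set $C$, signs on $C$, a set $V\subseteq A\setminus C$ with $|V|\ge n/3$, and clocks $w^a$ supported on $C$ for $a\in V$, such that $|s(T\cap C)|\le\tau$ for every query $T$, and:*

1. *if $T$ is a query with $|T|\le K$, then $|T^+\cap C|$ and all $w^a(T^\pm)$ are at most $K$;*
2. *if $T$ is a query with $|T|>20K$, then $|T^+\cap C|$ and all $w^a(T^\pm)$ are at least $2K$;*
3. *if $T\in\mathcal W$ and $a\in T\cap V$, then $w^a(T^+)=w^a(T^-)$.*

PROOF. By Hoeffding's inequality, a uniformly random $C$ satisfies $\big||T\cap C|-|T|/2\big|\le\tau$ for all queries with probability $1-o(1)$. Fix such a $C$.

Call $a\notin C$ *light* if it lies in at most $K/10$ members of $\mathcal W$. The sizes of the members of $\mathcal W$ sum to at most $20K\cdot10^{-4}n$. So at least $0.48n-\tau$ elements are light.

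For a light $a$, let $\Pi_a$ be the orthogonal projection of $\mathbb R^C$ onto the span of $\{\mathbf 1_{T\cap C}:a\in T\in\mathcal W\}$. Choose $s\in\{\pm1\}^C$ uniformly at random, and set
$$w^a_b=1-s_b(\Pi_as)_b\qquad(b\in C).$$
If $a\in T\in\mathcal W$, then $w^a(T^+)-w^a(T^-)=\langle s-\Pi_as,\mathbf 1_{T\cap C}\rangle=0$. This gives item 3.

We have $\mathbf E\|\Pi_as\|_2^2=\operatorname{rank}\Pi_a\le K/10$. Let $V$ be the set of light $a$ with $\|\Pi_as\|_2^2\le K$. By Markov's inequality, applied twice, $V$ contains at least four fifths of the light elements with probability at least $1/2$. In that case $|V|\ge n/3$.

The rows of a projection have norm at most $1$. So Hoeffding's inequality shows that, with probability $1-o(1)$, we have $\|\Pi_as\|_\infty\le\ln n$ for all light $a$ and $|s(T\cap C)|\le\tau$ for all queries. Fix signs for which all these events hold. Then $\|w^a\|_\infty\le2\ln n$.

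For a query $T$ and either side, let $p=|T^\pm\cap C|$. Then $|p-|T|/4|\le\tau$. By Cauchy–Schwarz, $|w^a(T^\pm)-p|\le\sqrt{Kp}$ for $a\in V$. If $|T|\le K$, then $p\le K/3$ and $p+\sqrt{Kp}\le K$. If $|T|>20K$, then $p\ge4K$ and $p-\sqrt{Kp}\ge2K$. This gives items 1 and 2. □

### Choice of the weights

Set $\mu_a=0$ and $w^a=0$ for $a\notin V$. For $T\in\mathcal W$, define $\xi_T\in\mathbb R^V$ by
$$\xi_T(a)=\mathbf 1[a\in T]\,\big(\chi(w^a(T^+))-\chi(|T^+\cap C|)\big).$$
These vectors depend only on the signs on $C$. The signs on $V$ are still free. Write $s\mu$ for the vector $(s_a\mu_a)_{a\in V}$.

**LEMMA 11.** *There are signs on $A\setminus C$ and weights $\mu\in[0,1]^V$ such that $\mu(V)\ge n/12$, the vector $s\mu$ is orthogonal to every $\xi_T$, and every query $T$ satisfies $|s(T\setminus C)|\le\tau$ and $|\mu(T^+)-\mu(T^-)|\le\tau$.*

PROOF. Choose the signs uniformly at random. The bounds on $s(T\setminus C)$ hold with probability $1-o(1)$.

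For a subspace $L\subseteq\mathbb R^V$, let $\mu_L$ be the point nearest to $\mathbf 1$ in the nonempty polytope $\{\mu\in[0,1]^V:s\mu\perp L\}$. Start with $L=\operatorname{span}\{\xi_T\}$. While some query $T$ has $|\langle s\mu_L,\mathbf 1_{T\cap V}\rangle|>\tau$, add $\mathbf 1_{T\cap V}$ to $L$.

Suppose a step changes the nearest point from $\mu$ to $\mu'$. Then $\|\mu-\mu'\|_2^2>\tau^2/n=\sqrt n$ by Cauchy–Schwarz. Since $\mu'$ lies in the old polytope,
$$\|\mathbf 1-\mu'\|_2^2\ge\|\mathbf 1-\mu\|_2^2+\|\mu-\mu'\|_2^2 .$$
The squared distance never exceeds $n$, so the process stops within $\sqrt n$ steps. Let $L$ and $\mu$ be its final values. It remains to bound $\mu(V)$.

By Lagrange duality, there is $z\in L$ such that $\mu$ minimizes $\frac12\|\mathbf 1-\mu\|_2^2+\langle z,s\mu\rangle$ over $[0,1]^V$. Hence $\mu_a=1$ whenever $s_az_a\le0$. Define the *pattern* of $z$ to be $+1$ where $z_a>0$ and $-1$ elsewhere. Then $\mu_a=1$ wherever $s$ differs from the pattern of $z$.

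The final $L$ belongs to a list of at most $(|\mathcal Q|+1)^{\sqrt n}=e^{o(n)}$ subspaces that does not depend on the signs on $V$. Each has dimension at most $D_0=2\cdot10^{-4}n$. The patterns of a subspace form a class whose VC dimension is at most the dimension of the subspace. By the Sauer–Shelah lemma, each subspace on the list has at most $(en/D_0)^{D_0}\le e^{0.002n}$ patterns.

A fixed pattern differs from $s$ in fewer than $|V|/4$ places with probability at most $e^{-|V|/8}\le e^{-n/24}$. By a union bound, with probability $1-o(1)$ this happens for no pattern of any subspace on the list. Then $\mu(V)\ge|V|/4\ge n/12$. □

### Choice of $R$

Put each $a\in A^-$ into $R$ independently with probability $\gamma\mu_a$. By Hoeffding's inequality, some outcome has $\big||T\cap R|-\gamma\mu(T^-)\big|\le\tau$ for all queries.

PROOF OF THEOREM 4. Condition (a) follows from Lemmas 10 and 11 and the choice of $R$. Condition (c) follows from Lemma 11 and from item 2 of Lemma 10 for the query $A$.

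For (b), let $T$ be a query and write $\chi_T=\chi(|T^+\cap C|)$. By (a), $\varphi$ is evaluated on its linear part, so
$$Y(T)+Z(T)=\sum_{a\in T^+}\mu_a\big(\chi(w^a(T^+))-\chi_T\big)-\sum_{a\in T^-}\mu_a\big(\chi(w^a(T^-))-\chi_T\big).$$
If $T\notin\mathcal W$, every term is zero by items 1 and 2 of Lemma 10. If $T\in\mathcal W$, item 3 turns the expression into $\langle s\mu,\xi_T\rangle$, which is zero. So the parameters are admissible, and Lemmas 7–9 finish the proof. □

PROOF OF COROLLARY 2. Take $d=\lfloor n^{1/30}\rfloor$ and $\psi(T)=\lfloor n^3(f(T)-B(T))\rfloor$. Its minimum value is $0$. Suppose that a run on $\psi$ makes at most $10^{-5}n\ln d-1$ evaluations. Let $\mathcal Q$ consist of the evaluated sets and the output set, if there is one. Take $g$ from Theorem 4 and let $\psi'(T)=\lfloor n^3(g(T)-B(T))\rfloor$.

Both $f$ and $g$ have second differences at most $-2n^{-3}$, and rounding down changes a second difference by less than $2$. So $\psi$ and $\psi'$ are submodular. Both are bounded by $2n^3$, because $f$, $g$ and $B$ take values in $[0,2]$. The same run can occur on $\psi'$, where its answer is wrong because $\psi'(S)<0$. □

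### 3.1 Certification Problem: Tightness

For completeness, we check that the order $n\log n$ cannot be raised. This is a short consequence of a known theorem: every point of a polytope of dimension $\delta$ is the midpoint of two points on faces of dimension at most $\lceil\delta/2\rceil$ [2, 7].

We use the following standard facts [8, 10]. The *base polytope* of a polymatroid $f$ is
$$P(f)=\{x: x(S)\le f(S)\text{ for all }S,\ x(A)=f(A)\}.$$
Its vertices are the vectors $v_\pi$ of marginal values along the orders $\pi$. For a graph, $v_\pi$ lists what each advertiser receives under the priority order $\pi$. If $f\ge B$, then some $x\in P(f)$ has $x\ge B$. A set $S$ is *tight* at $x$ if $x(S)=f(S)$. Every maximal chain of sets that are tight throughout a face $F$ has $n-\dim F$ nonempty members.

**PROPOSITION 12.** *Every polymatroid $f\ge B$ has a submodular certificate with gap $0$ and $O(n\log n)$ sets.*

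PROOF. Say that a chain ending in $A$ has *deficiency* $\delta$ if it has $n-\delta$ nonempty members. Start with $x\ge B$ in $P(f)$ and the chain $\{A\}$.

A point that is tight on a chain of deficiency $\delta\ge2$ lies on the face cut out by that chain, which has dimension at most $\delta$. It is therefore the midpoint of two points, each tight on an extension of the chain with deficiency $\lceil\delta/2\rceil$. Recurse on both. For $\delta=1$, the face is the segment between the vertices given by the two completions of the chain.

The number of sets added satisfies $t(\delta)\le\delta+2t(\lceil\delta/2\rceil)$ and $t(1)=2$, so it is $O(n\log n)$. A polymatroid $g$ that agrees with $f$ on all these chains has the same vertices $v_\pi$ for the resulting orders. Hence $x\in P(g)$ and $g\ge B$. □

## 4. REPRESENTATION PROBLEM

By Theorem 1, a lottery that meets all demands may need $\Omega(n\log n)$ distinct prefixes. We therefore generate its orders by a formula instead of listing them. Section 4.1 gives a family of orders, controlled by $n$ integers, that comes close to any target. Section 4.2 removes the remaining error.

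### 4.1 Sweeping a Family of Lines

Let $A=\{1,\dots,n\}$, and let $f$ be an integer polymatroid with $f(A)\le N$. For $y\in\mathbb Z^A$ and an integer $\theta$, let $\pi(y,\theta)$ sort the advertisers by decreasing $y_a+\theta a$, breaking ties by index.

**LEMMA 13.** *Let $m$ be a positive integer and $z$ an integer point of $m\cdot P(f)$. In time polynomial in $n$, $\log m$ and $\log N$ one can find $y\in\{0,\dots,n^2m\}^A$, together with the error*
$$r=z-\sum_{\theta=1}^m v_{\pi(y,\theta)},$$
*such that $r(A)=0$ and $|r(S)|\le n^2N$ for all $S$.*

PROOF. Let $\iota=(1,\dots,n)$, and for $\eta\in\mathbb R^A$ let
$$\Phi(\eta)=\sum_{\theta=1}^m\ \max_{v\in P(f)}\langle v,\eta+\theta\iota\rangle-\langle z,\eta\rangle .$$
This function is convex and polyhedral. Substituting $v=z/m$ shows that it is bounded below, so it has a minimizer $\eta$. The condition $0\in\partial\Phi(\eta)$ says that $z=\sum_\theta z_\theta$, where each $z_\theta\in P(f)$ maximizes $\langle\cdot,\eta+\theta\iota\rangle$.

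Put $y=\lfloor\eta\rfloor$. Two of the lines $y_a+\theta a$ meet at most once. So for all but $\binom n2$ values of $\theta$, the integers $y_a+\theta a$ are distinct. For such $\theta$, the coordinates of $\eta+\theta\iota$ are distinct and in the same order, and Edmonds' greedy theorem gives $z_\theta=v_{\pi(y,\theta)}$. Each remaining $\theta$ contributes at most $N$ to $|r(S)|$ and contributes $0$ to $r(A)$.

Now translate $y$ so that its minimum is $0$. Whenever two consecutive values of $y$ in sorted order differ by more than $nm$, shrink the gap to $nm$. This changes no order and puts $y$ in the stated range.

For any rational $\eta$, the set $\{1,\dots,m\}$ splits into $O(n^2)$ intervals on which the sorted order is constant. Summing over these intervals gives $\Phi(\eta)$ and an active linear piece in polynomial time. The pieces have integer coefficients of polynomial length, so the ellipsoid method finds an exact minimizer [13]. The same summation computes $r$. □

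### 4.2 Making the Sweep Exact

**LEMMA 14.** *Let $f$ be the union counts of a graph with $n\ge2$ advertisers and at most $N$ impressions. Let $x\in P(f)$ be an integer point with $x(S)\le f(S)-1$ for all $\emptyset\ne S\ne A$. Then $x=\mathbf E[v_\pi]$ for a lottery that meets the size, construction time and serving time bounds of Theorem 3.*

PROOF. Let $q_{ab}=f(\{a\})+f(\{b\})-f(\{a,b\})$ be the number of impressions shared by $a$ and $b$. The pairs with $q_{ab}>0$ form a connected graph on $A$. Indeed, a proper component $S$ would give $f(S)+f(A\setminus S)=x(A)$, contradicting the hypothesis. Fix a rooted spanning tree of this graph.

For a tree edge $ab$, let $\pi_{ab}$ be the order that lists $a$, then $b$, then everyone else by index. Then
$$v_{\pi_{ab}}-v_{\pi_{ba}}=q_{ab}(\mathbf e_a-\mathbf e_b).\tag{3}$$
Give each of these $2(n-1)$ orders the weight $H=n^2N$. Let $W=2(n-1)H$ be their total weight, and let $\bar v\ge0$ be the weighted sum of their vertices.

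Put $m=WN$ and $z=(m+W)x-\bar v$. Then $z(A)=mf(A)$, and for $\emptyset\neq S\ne A$,
$$z(S)\le(m+W)(f(S)-1)\le mf(S).$$
So $z\in m\cdot P(f)$. Take $y$ and $r$ from Lemma 13, and give weight $1$ to $\pi(y,\theta)$ for each $\theta=1,\dots,m$.

For each nonroot $a$, with parent $b$ and subtree $S_a$, move the signed weight $r(S_a)/q_{ab}$ from $\pi_{ba}$ to $\pi_{ab}$. All weights stay nonnegative, since $|r(S_a)|\le H$. By (3), this move adds $r(S_a)(\mathbf e_a-\mathbf e_b)$ to the allocation, and these changes sum to $r$. The weighted sum of all the vertices is now $(z-r)+\bar v+r=(m+W)x$. Dividing the weights by $m+W$ gives the lottery.

The plan stores $m$ and $H$. For each $a$ it stores $y_a$, the parent $b$, the tree degree, $r(S_a)$ and $q_{ab}$. All of these are integers of size polynomial in $nN$.

To divide an impression with neighbor set $X$, compute the upper envelope of the lines $y_a+\theta a$ for $a\in X$, and count the integers $\theta\in[1,m]$ won by each line. The tree orders are handled as follows.

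- An edge with both ends in $X$ gives each end the weight of the order in which that end comes first. Such edges are found from the parent pointers.
- An edge with one end in $X$ gives that end $2H$. Such edges are counted from the tree degrees.
- Every other edge gives $2H$ to the member of $X$ with the smallest index.

This takes $O(|X|\log2|X|)$ operations. □

**LEMMA 15.** *Every encoding of complete fractional matchings for instances with $|I|\le N$ uses at least $(\lfloor N/n\rfloor+1)^{\lfloor n/2\rfloor}$ different plans.*

PROOF. Give every advertiser the demand $k=\lfloor N/n\rfloor$, and pair the advertisers up. A leftover advertiser gets $k$ private impressions. For each pair $\{a,b\}$, choose $t\in\{0,\dots,k\}$. Create $t$ impressions adjacent only to $a$, $k-t$ adjacent only to $b$, and $k$ adjacent to both. A complete matching must give $a$ exactly $k-t$ of the shared impressions. So the plan determines $t$ for every pair. □

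PROOF OF THEOREM 3. Using submodular minimization [13], raise the coordinates of $B$ one at a time to reach an integer point $x\in P(f)$, and find a maximal chain $\emptyset=C_0\subset\dots\subset C_p=A$ of tight sets.

The block $C_j\setminus C_{j-1}$, together with the impressions $\Gamma(C_j)\setminus\Gamma(C_{j-1})$, forms a graph with union counts $f(S\cup C_{j-1})-f(C_{j-1})$. By integrality and the maximality of the chain, Lemma 14 applies to every block with at least two advertisers. Draw an order for each block and concatenate them. The resulting lottery delivers exactly $x\ge B$.

The plan also records each advertiser's block and its index in that block. An impression is divided within its earliest block. Lemma 15 gives the lower bound. □

The size bound does not depend on $f$ coming from a graph.

**COROLLARY 16.** *Let $f$ be an integer polymatroid with $f(A)\le N$. Every integer point of $P(f)$ equals $\mathbf E[v_\pi]$ for a lottery that is described by $O(n\log(nN))$ bits and can be decoded without access to $f$.*

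PROOF. Only the spanning tree in Lemma 14 needs to change. Write $[b]=\{1,\dots,b\}$, and call $S\subseteq[b]$ a *separator of $[b]$* if $f(S)+f([b]\setminus S)=f([b])$. Separators are closed under unions and complements. For $b=1,\dots,n$ we build a forest on $[b]$ whose components are separators of $[b]$.

Suppose that a component $S$ of the forest on $[b-1]$ is not a separator of $[b]$. Then the marginal value of $b$ is strictly smaller at $[b-1]$ than at $[b-1]\setminus S$. Add the elements of $S$ to $[b-1]\setminus S$ in increasing order. Some step, from $T$ to $T+a$, has $\partial_{ab}f(T)<0$. Add the edge $ab$, and let $\pi_{ab}$ and $\pi_{ba}$ begin with $T,a,b$ and $T,b,a$ respectively. Then (3) holds with $q_{ab}=-\partial_{ab}f(T)$.

Do this for every such $S$. The component of $b$ is then the complement of a union of separators, so it is a separator. Under the hypothesis on $x$ in Lemma 14, $A$ has no proper nonempty separator, so the final forest is a tree. Each prefix $T$ can be read off this tree, so nothing more has to be stored. □

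## 5. CONCLUDING REMARKS

The impostor of Theorem 4 is a polymatroid, and we do not claim that it comes from a graph. Union counts also satisfy inclusion–exclusion inequalities of higher order. Our lower bound does not apply to a verifier that uses them, and we leave open whether such a verifier can always manage with $o(n\log n)$ counts.

Two further questions concern approximation and speed. Theorem 1 gives a lower bound of $\Omega(n\log(1/\epsilon))$ for submodular certificates with gap $\epsilon$ between $n^{-1/6}$ and $(\ln n)^{-11}$. We do not know whether $O(n\log(1/\epsilon))$ sets always suffice in that range. Also, the plans of Theorem 3 are fast to use, but we find them by the ellipsoid method. A practical algorithm for the sweep in Lemma 13 would be of interest.
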